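\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
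\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\oo}{o}

\title{Multilevel Stochastic Approximation of the Value-at-Risk\\ with Learned Inner Quadratures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence (2024) estimate the value-at-risk of a nested loss $\E[\varphi(Y,Z)|Y]$ to accuracy $\eps$ at cost $\OO(\eps^{-2}|\ln\eps|^{5/2})$ in their most favorable framework. We determine when the logarithmic factor can be removed. Let $\tau_r$ be the error of the best approximation, by an $r$-dimensional space, of the cash flows $\varphi(y,\cdot)$ of the scenarios near the value-at-risk. We construct a multilevel stochastic approximation scheme that learns its inner quadrature rules from simulations, knows nothing about $(\tau_r)$, and has complexity
\[
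\OO\Big(\eps^{-2}\Big(1+\sum_{1\le r\le1/\eps}\frac{\tau_r}r\Big)^2\Big).
\]
For every prescribed decay of $(\tau_r)$, we prove a matching lower bound on all algorithms. The complexity is the canonical $\OO(\eps^{-2})$ as soon as $\sum_r\tau_r/r<\infty$, a condition that allows discontinuous payoffs in any dimension. In each of the three frameworks of Cr\'epey et al., with no further hypothesis on the model, it is $\oo(\eps^{-2}|\ln\eps|^2)$ at almost every confidence level.

\medskip\noindent
{\bf Keywords.} stochastic approximation; value-at-risk; nested Monte Carlo; multilevel Monte Carlo; control variates; Kolmogorov widths

\noindent
{\bf MSC.} Primary 65C05, 62L20; secondary 41A46, 65Y20, 91G60
\end{minipage}
\end{center}

\section{Introduction}

The value-at-risk (VaR) of a portfolio is a quantile of its future loss. That loss is often a conditional expectation $X^0=\E[\varphi(Y,Z)|Y]$, where $Y$ is a scenario at the risk horizon, $Z$ is the independent randomness beyond it, and $\varphi$ is a known cash flow function. Every scenario then calls for an inner Monte Carlo (MC) simulation. If $X^0$ could be sampled exactly, an accuracy $\eps$ would cost $\OO(\eps^{-2})$. This paper is about how much the inner simulation must add to that canonical cost.

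With a fixed inner sample size, the cost is $\OO(\eps^{-3})$ (Gordy and Juneja \cite{GJ10}). Building on multilevel MC (Heinrich \cite{Hei01}, Giles \cite{Gil08}) and multilevel stochastic approximation (SA) (Frikha \cite{Fri16}), Cr\'epey, Frikha and Louzi \cite{CFL} reduce it to $\OO(\eps^{-5/2})$. A further gain comes from the idea of Broadie et al.~\cite{BDM11} of spending inner samples mainly on scenarios close to the threshold. For the probability of a large loss, Giles and Haji-Ali \cite{GH19} obtain $\OO(\eps^{-2}|\ln\eps|^2)$ in this way, and they couple their estimator with a root search for the VaR; see also Haji-Ali et al.~\cite{HST22}. Xu and Wang \cite{XW26} recently reached the same order by preintegration. For the VaR, the adaptive multilevel SA algorithm (adMLSA) of Cr\'epey, Frikha, Louzi and Spence \cite{CFLS} has a proved complexity of $\OO(\eps^{-2}|\ln\eps|^{5/2})$ at best.

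Other methods rely on structure supplied by the user, such as an integrand suited to quasi-MC \cite{XHW20}, a function class containing the conditional expectation \cite{LDWZ23}, or computable likelihood ratios between scenarios \cite{ZFLW22}. The last method attains the canonical rate in the number of simulated inner samples, each of which is reweighted for each scenario.

\medskip

We use no such input. Our scheme only exploits the fact that $\varphi$ can be evaluated at the same $z$ for several scenarios $y$. At each level, it selects a few scenarios near the current iterate, uses their cash flows as control variates, and turns these into a quadrature rule for all other scenarios. Its complexity is governed by the widths $\tau_r$ of the cash flows, defined in \eqref{eq:tau}, through
\begin{equation}\label{eq:Theta}
\Theta(\eps):=1+\sum_{1\le r\le1/\eps}\frac{\tau_r}r.
\end{equation}
Theorems~\ref{thm:cv} and~\ref{thm:cost} give an $L^2(\P)$-error $\OO(\eps)$ at an expected cost $\OO(\eps^{-2}\Theta(\eps)^2)$, learning and linear algebra included. The order $\eps^{-2}|\ln\eps|^2$ corresponds to widths that do not decay at all. Any decay improves on it, and a decay as slow as $(\ln r)^{-b}$, $b>1$, gives $\OO(\eps^{-2})$. Theorem~\ref{thm:lower} shows that the factor $\Theta(\eps)^2$ is optimal for every decay profile.

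Several ingredients are borrowed. Control variates made of snapshots of a parametric integrand are due to Boyaval and Leli\`evre \cite{BL10}, and Fairbanks et al.~\cite{FDKI17} use low-rank control variates in multilevel MC. Our quadrature rule is of the type studied by Krieg \cite{Kri19} and Migliorati and Nobile \cite{MN18}. Lemma~\ref{lem:span} adapts a Gram--Schmidt argument of DeVore et al.~\cite{DPW13} to random snapshots, in the spirit of Frieze et al.~\cite{FKV04}. The refinement thresholds follow \cite{GH19,HST22,CFLS}. We randomize them as in the debiasing method of Rhee and Glynn \cite{RG15}; data-dependent continuation probabilities also appear in Nguyen \cite{Ngu}. Driving a single SA recursion with multilevel estimates of growing accuracy is the approach of Dereich and M\"uller-Gronbach \cite{DM19}.

Lower bounds for nested problems are given by Wang et al.~\cite{WBHJT22} and by Nguyen \cite{Ngu}. The latter superposes perturbations at several scales, as we do, and credits this device to preprints of Dewasurendra. In those works every visit to a scenario returns fresh noise, so their bounds do not apply to algorithms that share or choose the inner samples. Ours does.

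\medskip

Section~\ref{sec:setting} sets up the problem and introduces the widths. Sections~\ref{sec:learn} and~\ref{sec:refine} describe the learning and refinement strategies. Section~\ref{sec:algo} defines the algorithm and states the main results, and Section~\ref{sec:cases} applies them to examples. All proofs are in the appendices.

\section{Stochastic Approximation Approach}\label{sec:setting}

\subsection{Nested Loss and Cost Model}

Let $Y$ and $Z$ be independent random vectors and let $\varphi$ be measurable, with $\varphi(Y,Z)\in L^1(\P)$. Write
\[
g(y):=\E[\varphi(y,Z)],\qquad \sigma(y)^2:=\Var\big(\varphi(y,Z)\big),\qquad X^0:=g(Y).
\]
Let $F$ be the cdf of $X^0$. The VaR at level $\alpha\in(0,1)$ is $\xi_\star:=\inf\{\xi:F(\xi)\ge\alpha\}$. SA schemes look for it as the root of $F-\alpha$.

We charge one unit for each draw of $Y$, of $Z$ or of a uniform variable, for each evaluation of $\varphi$, and for each elementary operation on real numbers. $\Cost$ denotes an expected total charge. We write $\E[W;\Gamma]$ for $\E[W\1_\Gamma]$.

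\subsection{Known Complexities}

Let $X^h$ be the average of $1/h$ inner samples in the scenario $Y$. Among its standing hypotheses, \cite[Assumption~2.3]{CFLS} requires the density of $X^0$ to be bounded, and bounded away from zero on compact sets. Three frameworks are then considered, which include respectively the following conditions.
\begin{itemize}
\item[(F1)] $\E[|\varphi(Y,Z)-X^0|^{p_\star}]<\infty$ for some $p_\star>2$.
\item[(F2)] $\E[\exp(u(\varphi(Y,Z)-X^0))|Y]\le\exp(\mathfrak gu^2)$ for some $\mathfrak g>0$ and all $u\in\R$.
\item[(F3)] $\sup_h\E[\exp(\upsilon_0|X^h-X^0|^2/h)]<\infty$ for some $\upsilon_0>0$.
\end{itemize}
The best complexities in \cite[Theorem~5.10]{CFLS} are, in this order,
\begin{equation}\label{eq:known}
\OO\big(\eps^{-2-\frac{3p_\star+2}{2p_\star(p_\star+1)}-\iota}\big)\ \ (\iota>0),\qquad
\OO\big(\eps^{-2}|\ln\eps|^{\frac72}\big),\qquad
\OO\big(\eps^{-2}|\ln\eps|^{\frac52}\big).
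\end{equation}

\subsection{Widths of the Cash Flows}

Fix $p>2$. For a linear subspace $E\subset L^2(\P_Z)$, let
\[
\sigma_E(y)^2:=\inf_{u\in E}\Var\big(\varphi(y,Z)-u(Z)\big)
\]
be the variance left by the best control variate in $E$. The \emph{widths} at the VaR are
\begin{equation}\label{eq:tau}
\tau_r:=\sup_{t>0}\ \inf_{\dim E\le r}\Big(\frac1t\,\E\big[\sigma_E(Y)^p;\,|X^0-\xi_\star|\le t\big]\Big)^{\frac1p},\qquad r=0,1,2,\dots
\end{equation}
They form a non-increasing sequence, and $\tau_0$ involves only $\sigma=\sigma_{\{0\}}$.

\begin{assumption}\label{asp}\
\begin{enumerate}[(i)]
\item There are a compact interval $I\ni\xi_\star$ and constants $0<\underline f\le\bar f$ such that, for all $\xi\in I$ and $x\in\R$,
\[
|F(\xi)-\alpha|\ge\underline f\,|\xi-\xi_\star|,\qquad|F(x)-F(\xi)|\le\bar f\,|x-\xi|.
\]
\item $\tau_0<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
Under \cite[Assumption~2.3]{CFLS}, part (i) holds for every compact interval containing $\xi_\star$. We need no expansion of the bias, no smoothness of the density, and no hypothesis on the laws of the $X^h$.
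\end{remark}

The next result, proved in Appendix~\ref{app:aux}, explains when the widths are finite and when they decay.

\begin{proposition}\label{prp:widths}\
\begin{enumerate}[(i)]
\item Under {\rm(F2)} or {\rm(F3)}, $\sigma(Y)$ is bounded. If $\sigma(Y)$ is bounded, Assumption~\ref{asp}(i) implies Assumption~\ref{asp}(ii).
\item Suppose that $X^0$ has a density and that $\sigma(Y)\in L^p(\P)$. Then, for almost every $\alpha$, $\tau_0<\infty$ and $\tau_r\to0$. If moreover the global widths $\bar\tau_r:=\inf_{\dim E\le r}\|\sigma_E(Y)\|_{L^p}$ satisfy $\sum_{r\ge1}\bar\tau_r/r<\infty$, then $\sum_{r\ge1}\tau_r/r<\infty$ for almost every $\alpha$.
\item Let $\chi>0$ be measurable, with $\sup_{t>0}t^{-1}\E[\chi(Y)^p;|X^0-\xi_\star|\le t]<\infty$. Let $\mathcal N(u)$ be the least number of $L^2(\P_Z)$-balls of radius $u$ that cover the functions $\varphi(y,\cdot)/\chi(y)$, for $y$ in a set of full $\P_Y$-measure. If $\int_0^1\ln\mathcal N(u)\,\mathrm du<\infty$, then $\tau_0<\infty$ and $\sum_{r\ge1}\tau_r/r<\infty$.
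\end{enumerate}
\end{proposition}

Throughout, we use the exponents
\begin{equation}\label{eq:exponents}
\lambda:=\frac12+\frac{p\wedge4}4,\qquad q:=2\lambda,\qquad\vartheta:=\frac12+\frac1{2\lambda},\qquad a:=\Big\lceil\frac5{\lambda-1}\Big\rceil.
\end{equation}
They satisfy $1<\lambda\le\frac32$, $2^\lambda\le3$, $p-q\ge\lambda-1$, $\frac1\lambda<\vartheta<1$ and $a\ge10$. Unless stated otherwise, $C$ is a constant that may change from line to line and depends only on $p$, $\underline f$, $\bar f$, the length of $I$ and an upper bound on $\tau_0$.

\section{Learned Quadrature Strategy}\label{sec:learn}

In adaptive multilevel MC, the level that resolves the loss to within $\delta$ has variance of order $\delta$ and cost of order $\delta^{-1}$ per scenario. All levels thus weigh the same, which produces the factor $|\ln\eps|^2$. With $r$ well-chosen control variates, about $\tau_r^2\delta^{-2}$ inner evaluations should do the work of $\delta^{-2}$ plain ones. To realize this gain, we must learn the control variates from rare scenarios, and find the right number of evaluations without knowing $\tau_r$.

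Let $\MC_n(y)$ denote the median of three independent averages, each of $n$ copies of $\varphi(y,Z)$ drawn afresh at every call. The procedure below takes a point $\xi\in I$, a resolution $\delta\in\{1,\frac12,\frac14,\dots\}$ and a rank $r\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:R}
R^{11}\le\delta^{-1},\qquad\text{where }R:=r^a.
\end{equation}
It returns a size $\hat n\le\delta^{-2}$ and an estimator $\hat g$ of $g$, one call to which costs $\OO(\hat n)$. If $r=1$, it immediately returns the \emph{default} $\hat n=\delta^{-2}$, $\hat g=\MC_{\hat n}$. Otherwise, set
\[
B:=R^5\delta^{-1},\qquad P:=r^2\delta^{-2},\qquad\cS:=\{4^{-i}\delta^{-2}:1\le i\le\log_2r\}.
\]

\step{Step 1. Screening test.}
Define $i_\star$ by $2^{-i_\star}=R\delta$. To screen a scenario $y$, go through $i=0,\dots,i_\star$, and at stage $i$ average
\[
\nu_i:=\big\lceil8R^24^i2^{(i_\star-i)/2}\big\rceil
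\]
fresh copies of $\varphi(y,Z)$. Reject $y$ and stop as soon as such an average is farther than $2^{1-i}$ from $\xi$. Accept $y$ if this never happens.

\step{Step 2. Anchors.}
Screen $B$ independent copies of $Y$. Keep the first $R^5$ accepted ones, or all of them if there are fewer. Call these the anchors $y_1,\dots,y_m$, and let $\hat E$ be the span of the functions $\varphi(y_j,\cdot)$.

\step{Step 3. Candidate rules.}
A rule of size $n\in\cS$ is built as follows. Draw independent copies $Z_1,\dots,Z_P$ of $Z$, and write $f_y(i):=\varphi(y,Z_i)$. Equip $\R^P$ with $\langle u,v\rangle:=\frac1P\sum_iu(i)v(i)$. Compute an orthonormal basis $v_1=1,v_2,\dots,v_k$ of the span $V$ of $1,f_{y_1},\dots,f_{y_m}$, and set $\omega:=\frac1k\sum_sv_s^2>0$. Independently, draw indices $i_1,\dots,i_n$ with law $\omega(\cdot)/P$ and uniform indices $j_0,j_1,\dots,j_n$. Define
\begin{equation}\label{eq:Q}
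Q(y):=\frac1n\sum_{t=1}^n\Big(f_y(j_t)-\sum_{s=2}^k\hat c_s(y)v_s(j_t)\Big),\qquad
\hat c_s(y):=\frac1n\sum_{t=1}^n\frac{(f_y(i_t)-f_y(j_0))\,v_s(i_t)}{\omega(i_t)}.
\end{equation}
This is a weighted sum of $2n+1$ values of $\varphi(y,\cdot)$, whose nodes and weights do not depend on $y$. They are computed once, at cost $\OO((m+1)^2P)$, by Gram--Schmidt orthogonalization and the alias sampling method \cite{Vos91}. For each $n\in\cS$, let $g_n$ be the pointwise median of three such rules, built independently given the anchors.

\step{Step 4. Validation.}
An inner error matters only if it is large relative to the distance to $\xi$. For $c\in(0,1]$, we therefore use the symmetric discrepancy
\begin{equation}\label{eq:Lambda}
\Lambda_c(x,x'):=\Big(\frac{|x-x'|}\delta\Big)^\lambda\,\1\big\{|x-x'|\ge c\,(\delta+|x-\xi|+|x'-\xi|)\big\}.
\end{equation}
Screen $B$ new scenarios $Y_b$. For the accepted ones, compute $\tilde X_b:=\MC_P(Y_b)$, and set
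\[
\hat s_n:=\frac1B\sum_{b\text{ accepted}}\Big(\Lambda_{1/6}\big(g_n(Y_b),\tilde X_b\big)\wedge R^2\Big),\qquad n\in\cS.
\]
Return the smallest $\hat n\in\cS$ with $\hat s_{\hat n}\le\delta$, together with $\hat g=g_{\hat n}$. If there is none, return the default.

\medskip

The following lemma is proved in Appendix~\ref{app:cv}.

\begin{lemma}\label{lem:learn}
Suppose that Assumption~\ref{asp} and \eqref{eq:R} hold, and let $A:=1+|\xi-\xi_\star|/\delta$. Let $\cG$ be the $\sigma$-field generated by the procedure, and let $Y$ be independent of $\cG$.
\begin{enumerate}[(i)]
\item There is a $\cG$-measurable $\rho\ge0$ such that $\E[\rho]\le CA/r$ and
\[
\E\big[\Lambda_{1/2}(\hat g(Y),X^0)\,\big|\,\cG\big]\le(CA+\rho)\,\delta.
\]
\item $\E[\hat n]\le CA\,(\tau_r+r^{-1})^2\,\delta^{-2}$.
\item The expected cost of the procedure is at most $CAR^{11}\delta^{-2}$.
\end{enumerate}
\end{lemma}

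\section{Randomized Refinement Strategy}\label{sec:refine}

Fix $\xi\in I$ and an integer $L\ge0$. For $0\le\ell\le L$, let
\begin{equation}\label{eq:ranks}
\delta_\ell:=2^{-\ell},\qquad r_\ell:=2^{\lfloor(\ell\wedge(L-\ell))/(11a)\rfloor},\qquad\text{so that}\quad r_\ell^{11a}\le2^{\ell\wedge(L-\ell)}.
\end{equation}
Run the procedure of Section~\ref{sec:learn} independently for each triple $(\xi,\delta_\ell,r_\ell)$. Denote its outputs by $(\hat n_\ell,\hat g_\ell)$, the variables of Lemma~\ref{lem:learn}(i) by $\rho_\ell$, and the $\sigma$-field generated by all these runs by $\cG$.

\begin{remark}
The rank is small at both ends of the hierarchy. Coarse levels use too few inner evaluations to fit many control variates. Fine levels treat too few scenarios to repay the cost of learning them. In particular $r_L=1$, so that the bias will not depend on what has been learned.
\end{remark}

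For a new scenario $Y$, let $X_k:=\hat g_k(Y)$ and $J_k:=\1\{X_k\le\xi\}$, with $J_{-1}:=0$. Set
\[
\psi_{\ell,k}:=2^{(\ell-k)\vartheta}\delta_k,\qquad
W_\ell:=1\vee\max_{0\le k<\ell}\Big(\frac{|X_k-\xi|}{\psi_{\ell,k}}\Big)^\lambda,\qquad W_0:=1.
\]
With $U$ independent and uniform on $(0,1)$, the level $\ell$ correction is
\begin{equation}\label{eq:Delta}
\Delta_\ell:=(J_\ell-J_{\ell-1})\,W_\ell\,\1\{UW_\ell\le1\}.
\end{equation}
To simulate it, draw $U$ first and compute $X_0,X_1,\dots$ in turn. Stop and return $0$ at the first $k<\ell$ such that $|X_k-\xi|>U^{-1/\lambda}\psi_{\ell,k}$.

\begin{lemma}\label{lem:level}
Under Assumption~\ref{asp}, let $A:=1+2^L|\xi-\xi_\star|$, $\bar A:=A+\sum_{k=0}^L\rho_k$, and
\[
c_\ell:=\sum_{k=0}^\ell\hat n_k\psi_{\ell,k}.
\]
Then, for $0\le\ell\le L$,
\[
\E[\Delta_\ell|\cG]=\E[J_\ell-J_{\ell-1}|\cG],\qquad\E[\Delta_\ell^2|\cG]\le C\bar A\delta_\ell,
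\]
and the expected cost of one copy of $\Delta_\ell$, given $\cG$, is at most $C\bar Ac_\ell$.
\end{lemma}

\begin{remark}
The weight $W_\ell$ compensates exactly for early stopping. The saturation factor of \cite{CFLS}, which serves to control the bias caused by refinement, is therefore not needed.
\end{remark}

\section{Multilevel Stochastic Approximation Algorithm}\label{sec:algo}

Given $\cG$, let the $\Delta_\ell^{(i)}$ be independent copies of the corrections \eqref{eq:Delta}. We estimate $F(\xi)$ by
\begin{equation}\label{eq:Fhat}
\hat F_L(\xi):=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_\ell^{(i)},\qquad
N_\ell:=\Big\lceil4^L\Sigma\sqrt{\delta_\ell/c_\ell}\,\Big\rceil,\qquad
\Sigma:=\sum_{\ell=0}^L\sqrt{\delta_\ell c_\ell}.
\end{equation}
Let $M:=\lceil3\bar f/\underline f\rceil$ and let $\Pi_I$ be the projection onto $I$. From any $\xi_0\in I$, iterate
\begin{equation}\label{eq:SA}
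\xi_{n+1}=\Pi_I\Big(\xi_n-\bar f^{-1}\big(\hat F_{\lfloor n/M\rfloor}(\xi_n)-\alpha\big)\Big),
\end{equation}
with new simulations, learning included, at each step. For $\eps\in(0,1)$, the output is
\[
\hat\xi_\eps:=\xi_{M\lceil\log_2(1/\eps)\rceil}.
\]
The only inputs are $\eps$, $\alpha$, $p$, $I$, $\underline f$ and $\bar f$.

\subsection{Convergence Analysis}

The proofs are in Appendix~\ref{app:cv}.

\begin{proposition}\label{prp:mse}
Under Assumption~\ref{asp}, for all $\xi\in I$ and $L\ge0$,
\[
\E\big[(\hat F_L(\xi)-F(\xi))^2\big]\le C\,4^{-L}\big(1+2^L|\xi-\xi_\star|\big).
\]
\end{proposition}

\begin{theorem}\label{thm:cv}
Under Assumption~\ref{asp}, $\E[(\xi_n-\xi_\star)^2]\le C4^{-\lfloor n/M\rfloor}$ for all $n\ge0$. In particular,
\[
\E[(\hat\xi_\eps-\xi_\star)^2]\le C\eps^2,\qquad\eps\in(0,1).
\]
\end{theorem}

\subsection{Complexity Analysis}

Recall $\Theta$ from \eqref{eq:Theta}. The proofs are in Appendix~\ref{app:cost}.

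\begin{proposition}\label{prp:cost}
Under Assumption~\ref{asp}, for all $\xi\in I$ and $L\ge0$,
\[
\Cost\big(\hat F_L(\xi)\big)\le C\,4^L\,\Theta(2^{-L})^2\big(1+2^L|\xi-\xi_\star|\big)^2.
\]
\end{proposition}

We can now state our main result.

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{asp}, for all $\eps\in(0,1)$, the estimator $\hat\xi_\eps$ has $L^2(\P)$-error at most $C\eps$, and
\[
\Cost(\hat\xi_\eps)\le C\eps^{-2}\Big(1+\sum_{1\le r\le1/\eps}\frac{\tau_r}r\Big)^2.
\]
\end{theorem}

\begin{corollary}\label{cor}
The following bounds hold as $\eps\downarrow0$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{asp}, if $\sum_{r\ge1}\tau_r/r<\infty$, then $\Cost(\hat\xi_\eps)=\OO(\eps^{-2})$.
\item Suppose that the density of $X^0$ is bounded, and bounded away from zero on compact sets. Under {\rm(F1)} with $p\le p_\star$, under {\rm(F2)}, or under {\rm(F3)}, for almost every $\alpha$, Assumption~\ref{asp} holds and $\Cost(\hat\xi_\eps)=\oo(\eps^{-2}|\ln\eps|^2)$.
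\item For such a density, under {\rm(F2)} or {\rm(F3)}, and for every $\alpha$, Assumption~\ref{asp} holds and $\Cost(\hat\xi_\eps)=\OO(\eps^{-2}|\ln\eps|^2)$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
&adMLSA \cite{CFLS}&\multicolumn{3}{c}{Scheme \eqref{eq:SA}}\\
\cmidrule(l){3-5}
&every $\alpha$&every $\alpha$&almost every $\alpha$&$\tau_0+\sum\tau_r/r<\infty$\\
\midrule
(F1)&$\OO(\eps^{-2-\frac{3p_\star+2}{2p_\star(p_\star+1)}-\iota})$&no claim&$\oo(\eps^{-2}|\ln\eps|^2)$&$\OO(\eps^{-2})$\\
(F2)&$\OO(\eps^{-2}|\ln\eps|^{7/2})$&$\OO(\eps^{-2}|\ln\eps|^2)$&$\oo(\eps^{-2}|\ln\eps|^2)$&$\OO(\eps^{-2})$\\
(F3)&$\OO(\eps^{-2}|\ln\eps|^{5/2})$&$\OO(\eps^{-2}|\ln\eps|^2)$&$\oo(\eps^{-2}|\ln\eps|^2)$&$\OO(\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{The complexities \eqref{eq:known} and those of Corollary~\ref{cor}.}
\end{table}

\begin{remark}\
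\begin{enumerate}[(i)]
\item The constant $C$ does not depend on the dimensions of $Y$ and $Z$.
\item The bounds $\underline f$ and $\bar f$ play the role of the step size condition in \cite{CFLS}. Unlike adMLSA, the scheme must also be given an interval containing the VaR.
\item Under (F1) alone, there may be a null set of levels $\alpha$ at which $\tau_0=\infty$. Our results say nothing about those levels.
\end{enumerate}
\end{remark}

\subsection{Optimality}

Fix $\alpha$ and $p$. Let $f_0$ be the Gaussian density with variance $1$ and $\alpha$-quantile $0$, and let $\underline f_\alpha:=\frac14\min_{[-2,2]}f_0$. Take any sequence $\mathbf t=(t_r)_{r\ge0}$ with $1\ge t_0\ge t_1\ge\dots\ge0$. With $Y$ and $Z$ uniform on $[0,1)$, let $\mathcal C(\mathbf t)$ be the class of bounded functions $\varphi$ such that
\begin{itemize}
\item Assumption~\ref{asp}(i) holds with $I=[-1,1]$, $\underline f=\underline f_\alpha$ and $\bar f=1$;
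\item $\tau_r\le t_r$ for all $r\ge0$.
\end{itemize}
We allow any randomized algorithm that evaluates $\varphi$ at adaptively chosen points $(y,z)$, and then stops and returns an estimate. It may know $\mathbf t$, and it pays only for evaluations. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are $c,\eps_0>0$, depending only on $\alpha$ and $p$, such that the following holds for every $\mathbf t$ and every $\eps\le\eps_0$. If an algorithm estimates $\xi_\star$ with $L^2(\P)$-error at most $\eps$ for all $\varphi\in\mathcal C(\mathbf t)$, then
\[
\sup_{\varphi\in\mathcal C(\mathbf t)}\E[\text{number of evaluations}]\ge c\,\eps^{-2}\Big(1+\sum_{1\le r\le1/\eps}\frac{t_r}r\Big)^2.
\]
\end{theorem}

\begin{remark}
Replacing $\eps$ by $\eps/C$ changes this expression by a bounded factor, so that Theorems~\ref{thm:cost} and~\ref{thm:lower} match. A single scheme thus has the optimal order on all the classes $\mathcal C(\mathbf t)$, and the canonical complexity is attainable on $\mathcal C(\mathbf t)$ if and only if $\sum_{r\ge1}t_r/r<\infty$. For $t_r\asymp(\ln r)^{-b}$, the optimal order is $\eps^{-2}|\ln\eps|^{2-2b}$ if $0\le b<1$, $\eps^{-2}(\ln|\ln\eps|)^2$ if $b=1$, and $\eps^{-2}$ if $b>1$.
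\end{remark}

\section{Financial Case Studies}\label{sec:cases}

\subsection{European Option and Interest Rate Swap}

These are the two examples of \cite[Section~7]{CFLS}, where they are run within the framework (F1). For the option with horizon $s\in(0,1)$, the variables $Y$ and $Z$ are standard Gaussian and, in our sign convention,
\[
\varphi(y,z)=(\sqrt s\,y+\sqrt{1-s}\,z)^2-1,\qquad X^0=s(Y^2-1).
\]
Every $\varphi(y,\cdot)$ lies in the span of $1,z,z^2$, so that $\tau_2=0$. For the swap, $Y$ is lognormal and $\varphi(y,z)=y\,u(z)-b$, with $u$ positive and square integrable and $b$ constant. Hence $\tau_1=0$.

In both cases $X^0$ has a continuous positive density in the interior of its support. This gives Assumption~\ref{asp}(i) for any compact interval $I\ni\xi_\star$ in that interior. Moreover, $\sigma(Y)$ is at most a multiple of $1+|X^0|$, which has moments of all orders, so that $\tau_0<\infty$. The complexity is therefore $\OO(\eps^{-2})$ at every confidence level.

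\subsection{Discontinuous Payoffs}

Finite rank is far from necessary. Under Assumption~\ref{asp}(i), Proposition~\ref{prp:widths}(iii) applies with $\chi=1$ whenever $\mathcal N(u)$ grows polynomially in $1/u$. The complexity is thus $\OO(\eps^{-2})$ in each of the following situations, in any dimension.
\begin{enumerate}[(a)]
\item $Y$ is bounded and $y\mapsto\varphi(y,\cdot)\in L^2(\P_Z)$ is H\"older continuous with any positive exponent. This does not require $\varphi$ itself to be continuous.
\item $\varphi$ is bounded and is polynomial on each of finitely many pieces defined by polynomial inequalities in $(y,z)$. The functions $\varphi(y,\cdot)$ then form a bounded VC-subgraph class, whose covering numbers are polynomial for every law of $Z$ \cite[Section~2.6, in particular Theorem~2.6.7]{VW96}. Examples are digital options and capped basket options with discretely monitored barriers, when $Y$ collects the prices at the horizon and $Z$ the later returns.
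\end{enumerate}

\section{Conclusion}

The price of nesting in VaR estimation is the factor $\Theta(\eps)^2$, both as an upper bound for each model and as a lower bound over each width class. This factor is bounded under a mild summability condition, and the algorithm need not know whether that condition holds. Our results concern orders of complexity. The exponents in \eqref{eq:exponents} and \eqref{eq:ranks} were chosen to keep the proofs short, they make the constants very large, and we claim no speed-up at practical accuracies. Finding a practical calibration, and treating discretized risk factors, are left open.

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:median}
Let $W$ be the median of independent variables $W_1,W_2,W_3$ with $\E[(W_i-x)^2]\le s^2$. Then $\E[|W-x|^3]\le Cs^3$. In particular, $\E[|\MC_n(y)-g(y)|^b]\le C\sigma(y)^bn^{-b/2}$ for $b\in\{2,q\}$.
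\end{lemma}

\begin{proof}
If $|W-x|>u$, then $|W_i-x|>u$ for at least two indices. Hence $\P(|W-x|>u)\le1\wedge3(s/u)^4$. Integrate, and use $q\le3$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $U_0,\dots,U_m$ be i.i.d.\ vectors in a separable Hilbert space, and let $E$ be a subspace of dimension at most $r$. Let $\zeta\in[0,1]$ be the least nonnegative number such that
\[
\dist\big(U_0,\operatorname{span}(U_1,\dots,U_m)\big)\le\dist(U_0,E)+\zeta\|U_0\|.
\]
Then $\E[\zeta^2]\le r/(m+1)$.
\end{lemma}

\begin{proof}
Define $\zeta_i$ in the same way from $U_i$ and the span of the other $m$ vectors. The $\zeta_i$ all have the law of $\zeta$. Let $v_i$ be the normalized component of $U_i$ orthogonal to $U_0,\dots,U_{i-1}$, or $0$ if that component vanishes. With $\Pi_E$ the orthogonal projection onto $E$,
\[
\dist\big(U_i,\operatorname{span}(U_j:j\ne i)\big)\le\langle U_i,v_i\rangle
=\langle U_i-\Pi_EU_i,v_i\rangle+\langle U_i,\Pi_Ev_i\rangle.
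\]
Thus $\zeta_i\le\|\Pi_Ev_i\|$. The nonzero $v_i$ are orthonormal, so $\sum_i\zeta_i^2\le\operatorname{tr}\Pi_E\le r$.
\end{proof}

\begin{lemma}\label{lem:rule}
For fixed anchors $y_1,\dots,y_m$ and a fixed $y$, all with finite $\sigma$, the rule \eqref{eq:Q} satisfies
\[
\E[(Q(y)-g(y))^2]\le\frac{\sigma_{\hat E}(y)^2}n+\Big(\frac1P+\frac{2(m+1)}{n^2}\Big)\sigma(y)^2.
\]
\end{lemma}

\begin{proof}
Write $f=f_y$, $\mu=\langle f,1\rangle$ and $c_s=\langle f,v_s\rangle$. First condition on $Z_1,\dots,Z_P$. The vectors $v_2,\dots,v_k$ have mean zero. Hence, given also $j_0,i_1,\dots,i_n$, the variable $Q(y)$ has mean $\mu$ and variance
\[
\frac1n\Big\|f-\mu-\sum_{s\ge2}\hat c_sv_s\Big\|^2=\frac1n\Big(\dist(f,V)^2+\sum_{s\ge2}(\hat c_s-c_s)^2\Big).
\]
Given $j_0$, each $\hat c_s$, $s\ge2$, is unbiased for $c_s$, and their variances sum to at most
\[
\frac1{nP}\sum_{i=1}^P(f(i)-f(j_0))^2\,\frac{\sum_sv_s(i)^2}{\omega(i)}=\frac kn\|f-f(j_0)\|^2.
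\]
The average of the right-hand side over $j_0$ is $\frac{2k}n\|f-\mu\|^2$, with $k\le m+1$.

Now average over the $Z_i$. We have $\E[(\mu-g(y))^2]=\sigma(y)^2/P$ and $\E[\|f-\mu\|^2]\le\sigma(y)^2$. For each fixed $u\in\hat E$ and $b\in\R$, the vector $(u(Z_i)+b)_i$ lies in $V$. Hence $\E[\dist(f,V)^2]\le\sigma_{\hat E}(y)^2$, and the result follows.
\end{proof}

In the next two lemmas, Assumption~\ref{asp} holds, $\xi\in I$, $\delta>0$, and
\[
A:=1+\frac{|\xi-\xi_\star|}\delta,\qquad D:=|X^0-\xi|,\qquad\cM[W]:=\sup_{t\ge\delta}\frac{\E[W;D\le t]}t\quad\text{for }W\ge0.
\]

\begin{lemma}\label{lem:local}\
\begin{enumerate}[(i)]
\item $\P(D\le t)\le2\bar ft$ for $t>0$, and $\cM[\sigma(Y)^s]\le CA$ for $0\le s\le p$.
\item $\inf_{\dim E\le r}\E[\sigma_E(Y)^q;D\le t]\le CA\tau_r^qt$ for $t\ge\delta$.
\item $\E[W(w+D)^{-s}]\le Cw^{1-s}\cM[W]$ for $W\ge0$, $w\ge\delta$ and $s\in\{\lambda,2\}$.
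\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\P(D\le t)$ follows from Assumption~\ref{asp}(i). For $t\ge\delta$, we have $\{D\le t\}\subset\{|X^0-\xi_\star|\le At\}$, so that $\inf_{\dim E\le r}\E[\sigma_E(Y)^p;D\le t]\le A\tau_r^pt$. With $r=0$ and $\sigma^s\le1+\sigma^p$, this gives (i). With H\"older's inequality, it gives (ii). For (iii), the left-hand side is at most
\[
w^{-s}\E[W;D\le w]+\sum_{j\ge0}(2^jw)^{-s}\E[W;D\le2^{j+1}w],
\]
and $s>1$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
Let $c\in\{\frac12,\frac16,\frac1{18}\}$.
\begin{enumerate}[(i)]
\item $\Lambda_c(x,x')\le3\Lambda_{c/3}(x,x'')+3\Lambda_{c/3}(x'',x')$ for all reals $x,x',x''$.
\item Let $X$ be a random variable, $e:=|X-X^0|$, $\Gamma$ an event and $R\ge1$. Then
\begin{align*}
\E[\Lambda_c(X,X^0);\Gamma]&\le C\delta\,\cM[(e/\delta)^q\1_\Gamma],\\
\E[\Lambda_c(X,X^0);e\vee D>R\delta]&\le C\delta R^{1-\lambda}\,\cM[(e/\delta)^q].
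\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume that $\Lambda_c(x,x')\ne0$ and, by symmetry, that $b:=|x-x''|\ge|x''-x'|$. Then $|x-x'|\le2b$ and
\[
\delta+|x-\xi|+|x''-\xi|\le c^{-1}|x-x'|+b\le3b/c.
\]
Hence $\Lambda_{c/3}(x,x'')=(b/\delta)^\lambda\ge2^{-\lambda}\Lambda_c(x,x')$.

(ii) If $\Lambda_c(X,X^0)\ne0$, then $e\ge c(\delta+D)$. If in addition $e\vee D>R\delta$, then $e\ge\frac c2(R\delta+D)$. With $w=\delta$ in the first case and $w=R\delta$ in the second, and since $q=2\lambda$,
\[
\Lambda_c(X,X^0)\le C(e/\delta)^q\,\delta^\lambda(w+D)^{-\lambda}.
\]
Apply Lemma~\ref{lem:local}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:widths}]
(i) Expanding (F2) at $u=0$ gives $\sigma(Y)^2\le2\mathfrak g$. Under (F3), the case $h=1$ shows that $\sigma(Y)<\infty$. The central limit theorem given $Y$ and Fatou's lemma then yield $\E[\exp(\upsilon_0\sigma(Y)^2N^2)]<\infty$, where $N$ is an independent standard Gaussian. This forces $\sigma(Y)^2\le1/(2\upsilon_0)$ almost surely. Finally, $\tau_0^p\le2\bar f\|\sigma(Y)\|_{L^\infty}^p$.

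(ii) For a finite-dimensional $E$, let $T_E(x)^p:=\sup_{t>0}t^{-1}\E[\sigma_E(Y)^p;|X^0-x|\le t]$. The Hardy--Littlewood maximal inequality for finite measures gives
\[
\operatorname{Leb}\{T_E>u\}\le6u^{-p}\|\sigma_E(Y)\|_{L^p}^p.
\]
As $p>1$, it follows that $\int_{-k}^kT_E\le C_{k,p}\|\sigma_E(Y)\|_{L^p}$ for every $k$. Since $L^2(\P_Z)$ is separable and $\sigma_E\le\sigma$, dominated convergence shows that $\bar\tau_r\to0$. Choose $E_r$ of dimension at most $r$ with $\|\sigma_{E_r}(Y)\|_{L^p}\le\bar\tau_r+2^{-r}$.

Outside a Lebesgue null set of points $x$, we then have $T_{\{0\}}(x)<\infty$ and $\inf_rT_{E_r}(x)=0$, and also $\sum_rT_{E_r}(x)/r<\infty$ if $\sum_r\bar\tau_r/r<\infty$. For $\alpha$ uniform on $(0,1)$, the quantile $\xi_\star$ has the law of $X^0$, so it almost surely avoids this null set. The claims follow because $\tau_r\le T_{E_r}(\xi_\star)$ and $(\tau_r)$ is non-increasing.

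(iii) The covered family is totally bounded. Hence $\sigma/\chi$ is bounded and $\tau_0<\infty$. Let $u_r:=\inf\{u:\mathcal N(u)\le r\}$. Taking for $E$ the span of the centers of a cover shows that $\tau_r$ is at most a fixed multiple of $u_r$. Moreover,
\[
\sum_{r\ge1}\frac{u_r}r\le\sum_{j\ge0}u_{2^j}=\int_0^{u_1}\#\{j:u_{2^j}>u\}\,\mathrm du\le\int_0^{u_1}\big(1+\log_2\mathcal N(u)\big)\,\mathrm du<\infty.\qedhere
\]
\end{proof}

\section{Proofs of the Convergence Results}\label{app:cv}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $\eta:=\tau_r+r^{-1}$ and $c\in\{\frac12,\frac16,\frac1{18}\}$. Lemmas~\ref{lem:median}, \ref{lem:local}(i) and~\ref{lem:Lambda}(ii) give, for every $n\ge1$,
\begin{equation}\label{eq:plain}
\E[\Lambda_c(\MC_n(Y),X^0)]\le CA\delta\,(n\delta^2)^{-\lambda}.
\end{equation}
This settles the case $r=1$. Assume from now on that $r\ge2$.

\step{Step 1. Screening.}
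Let $S$ be the indicator that $Y$ is accepted by an independent run of the test, let $\pi:=\P(S=1)$, and set
\[
G:=\{y:|g(y)-\xi|\le R\delta,\ \sigma(y)\le R\}.
\]
By Chebyshev's inequality, a scenario in $G$ fails stage $i$ with probability at most $R^24^i/\nu_i\le2^{-(i_\star-i)/2}/8$. These bounds sum to less than $\frac12$, so
\begin{equation}\label{eq:accept}
\1_G(Y)\le2\,\P(S=1|Y).
\end{equation}
Let $t=2^{-i}\ge\delta$. If $D>4t$, passing stage $i$ requires an inner error of at least $D/2$. By Lemma~\ref{lem:local}, that stage is therefore passed with probability at most
\[
\P(D\le4t)+\E\Big[\frac{4\sigma(Y)^2}{\nu_iD^2};D>4t\Big]\le Ct+Ct^2\,\E[\sigma(Y)^2(t+D)^{-2}]\le CAt.
\]
Consequently,
\begin{equation}\label{eq:screen}
\pi\le CAR\delta,\qquad\Cost(\text{one screening})\le CA\sum_{i=0}^{i_\star}2^{-i}\nu_i\le CAR^22^{i_\star}=CAR\delta^{-1}.
\end{equation}

\step{Step 2. Quality of the anchors.}
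We claim that
\begin{equation}\label{eq:anchors}
\cM[\sigma_{\hat E}(Y)^q\1_G(Y)]\le CA\eta^q.
\end{equation}
If $\pi=0$, this follows from \eqref{eq:accept}. Otherwise, $m=R^5\wedge N$, where $N$ is binomial with parameters $(B,\pi)$. Given $m$, the anchors are i.i.d.\ with the law of $Y$ given $S=1$. Fix $E$ with $\dim E\le r$, and apply Lemma~\ref{lem:span} to the cash flows, in $L^2(\P_Z)$ modulo constants. We get $\sigma_{\hat E}(Y)\le\sigma_E(Y)+\zeta\sigma(Y)$, where $\zeta\in[0,1]$ is a function of $Y$ and the anchors with $\E[\zeta^2|S=1,m]\le r/(m+1)$.

Since $\E[1/(N+1)]\le1/(B\pi)$, \eqref{eq:accept} and \eqref{eq:screen} give
\[
\E[\zeta^2\1_G(Y)]\le2\E[\zeta^2S]\le2r(\pi R^{-5}+B^{-1})\le CA\delta rR^{-4}.
\]
As $q\le3$ and $R\ge r^{10}$, it follows that $\E[(\zeta\sigma(Y))^q\1_G(Y)]\le CA\delta r/R\le CA\delta r^{-q}$. For each $t\ge\delta$, minimizing over $E$ with Lemma~\ref{lem:local}(ii) proves \eqref{eq:anchors}.

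\step{Step 3. Quality of the candidates.}
Let $n\in\cS$ and $e_n:=|g_n(Y)-X^0|$. By \eqref{eq:R}, $n\ge r^{-2}\delta^{-2}\ge R^{21}$, so that $2(m+1)/n\le r^{-2}$. Also $n/P\le r^{-2}$. Lemmas~\ref{lem:rule} and~\ref{lem:median} yield
\begin{equation}\label{eq:en}
\E[e_n^q\,|\,Y,\text{anchors}]\le Cn^{-\lambda}\big(\sigma_{\hat E}(Y)^q+r^{-q}\sigma(Y)^q\big)\le Cn^{-\lambda}\sigma(Y)^q.
\end{equation}
Let $\Gamma_n:=\{Y\notin G\}\cup\{e_n>R\delta\}=\{e_n\vee D>R\delta\}\cup\{\sigma(Y)>R\}$. Apply Lemma~\ref{lem:Lambda}(ii) to the last two events, using $\sigma^q\1\{\sigma>R\}\le R^{q-p}\sigma^p$. By \eqref{eq:exponents},
\begin{equation}\label{eq:tail}
\E[\Lambda_c(g_n(Y),X^0);\Gamma_n]\le CA\delta(n\delta^2)^{-\lambda}(R^{1-\lambda}+R^{q-p})\le CA\delta(n\delta^2)^{-\lambda}r^{-5}.
\end{equation}
On $\{Y\in G\}$, use Lemma~\ref{lem:Lambda}(ii) with \eqref{eq:anchors} and the first bound in \eqref{eq:en}. Together with \eqref{eq:tail}, this gives
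\begin{equation}\label{eq:cand}
\E[\Lambda_c(g_n(Y),X^0)]\le CA\delta\Big(\frac{\eta^2}{n\delta^2}\Big)^\lambda.
\end{equation}

\step{Step 4. Proof of (ii).}
Let $\tilde X:=\MC_P(Y)$. By \eqref{eq:plain}, $\E[\Lambda_c(\tilde X,X^0)]\le CA\delta r^{-q}$, which is dominated by the right-hand side of \eqref{eq:cand}. Markov's inequality and Lemma~\ref{lem:Lambda}(i), with $x''=X^0$, give
\[
\P(\hat n>n)\le\P(\hat s_n>\delta)\le\delta^{-1}\E[\Lambda_{1/6}(g_n(Y),\tilde X)]\le CA\Big(\frac{\eta^2}{n\delta^2}\Big)^\lambda.
\]
The possible values of $\hat n$ form a geometric sequence of ratio $4$, so that
\[
\E[\hat n]=r^{-2}\delta^{-2}+3\sum_{n\in\cS}n\,\P(\hat n>n).
\]
Bound the probability by $1$ for $n\le\eta^2\delta^{-2}$, and by the previous estimate otherwise. Since $\lambda>1$, we obtain $\E[\hat n]\le CA\eta^2\delta^{-2}$.

\step{Step 5. Proof of (i).}
Let $\mathcal A$ be generated by the anchors and the candidate rules. Set
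\[
\mu_n:=\E[\Lambda_{1/2}(g_n(Y),X^0)|\mathcal A],\qquad
T_n:=\E[\Lambda_{1/2}(g_n(Y),X^0)\1_{\Gamma_n}|\mathcal A],\qquad
s_n:=\E[\hat s_n|\mathcal A].
\]
Outside $\Gamma_n$, we have $Y\in G$ and $\Lambda_{1/2}(g_n(Y),X^0)\le R^2$. Lemma~\ref{lem:Lambda}(i) then gives
\[
\Lambda_{1/2}(g_n(Y),X^0)\1_{\Gamma_n^c}\le3\,\1_G(Y)\big(\Lambda_{1/6}(g_n(Y),\tilde X)\wedge R^2\big)+3\Lambda_{1/6}(\tilde X,X^0).
\]
Given $Y$, the indicator $S$ is independent of $\tilde X$ and $\mathcal A$. By \eqref{eq:accept} and \eqref{eq:plain}, we deduce that
\[
\mu_n\le T_n+6s_n+CA\delta.
\]
If $\hat s_n\le\delta$, then $s_n\le2\delta+s_n\1\{\hat s_n\le s_n/2\}$. Using \eqref{eq:plain} when the default is returned, we conclude that the conditional bound in (i) holds with
\[
\rho:=\delta^{-1}\sum_{n\in\cS}\big(T_n+6s_n\1\{\hat s_n\le s_n/2\}\big).
\]
Given $\mathcal A$, the score $\hat s_n$ is an average of $B$ i.i.d.\ variables in $[0,R^2]$, so its variance is at most $R^2s_n/B$. By Chebyshev's inequality,
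\[
\E[s_n\1\{\hat s_n\le s_n/2\}]\le4R^2/B=4\delta R^{-3}.
\]
Since $(n\delta^2)^{-\lambda}\le r^3$, \eqref{eq:tail} gives $\E[T_n]\le CA\delta r^{-2}$. As $|\cS|\le r$, we get $\E[\rho]\le CA/r$.

\step{Step 6. Proof of (iii).}
By \eqref{eq:screen}, the $2B$ screenings cost at most $CAR^6\delta^{-2}$ on average. The $3|\cS|$ rules cost at most $CrR^{10}P\le CR^{11}\delta^{-2}$. Validation accepts on average $B\pi\le CAR^6$ scenarios, each of which then costs at most $CP\le CR\delta^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $J:=\1\{X^0\le\xi\}$ and $D:=|X^0-\xi|$. Let $\Lambda^k$ be the discrepancy $\Lambda_{1/2}(X_k,X^0)$ at resolution $\delta_k$. By Lemma~\ref{lem:learn}(i), $\E[\Lambda^k|\cG]\le C\bar A\delta_k$. The definition \eqref{eq:Lambda} and the triangle inequality give
\begin{align}
\Lambda^k=0&\ \Longrightarrow\ |X_k-\xi|\le\delta_k+3D\ \text{ and }\ D\le\delta_k+3|X_k-\xi|,\label{eq:zero}\\
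\Lambda^k\ne0&\ \Longrightarrow\ \big(1+(|X_k-\xi|+D)/\delta_k\big)^\lambda\le3\Lambda^k.\label{eq:nonzero}
\end{align}
If $J_k\ne J$, then $|X_k-X^0|=|X_k-\xi|+D$, so that $\Lambda^k\ne0$ as soon as $D\ge\delta_k$. Hence
\begin{equation}\label{eq:flip}
\1\{J_k\ne J\}\,(1+D/\delta_k)^\lambda\le3\,\1\{D\le\delta_k\}+3\Lambda^k.
\end{equation}

\step{Step 1. Moments.}
Integrating over $U$ gives the formula for the mean, and also
\[
\E[\Delta_\ell^2|\cG]=\E[\1\{J_\ell\ne J_{\ell-1}\}W_\ell|\cG].
\]
For $\ell=0$, this is at most $1$. For $\ell\ge1$, since $\psi_{\ell,k}\ge\delta_k\ge\delta_\ell$, \eqref{eq:zero} and \eqref{eq:nonzero} show that
\[
W_\ell\le(1+3D/\delta_\ell)^\lambda+3\sum_{k<\ell}2^{-(\ell-k)\vartheta\lambda}\Lambda^k.
\]
If $J_\ell\ne J_{\ell-1}$, one of them differs from $J$. Applying \eqref{eq:flip} with $k=\ell-1$ and $k=\ell$, we get
\[
\E[\Delta_\ell^2|\cG]\le C\bar A\delta_\ell\Big(1+\sum_{k<\ell}2^{-(\ell-k)(\vartheta\lambda-1)}\Big)\le C\bar A\delta_\ell.
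\]

\step{Step 2. Cost.}
For $1\le k\le\ell$, the value $X_k$ is computed only if $|X_{k-1}-\xi|\le U^{-1/\lambda}\psi_{\ell,k-1}$. By \eqref{eq:zero} and \eqref{eq:nonzero}, the probability of this event given $\cG$ is at most
\[
\P(D\le4U^{-1/\lambda}\psi_{\ell,k-1})+3\E[\Lambda^{k-1}|\cG]\le C\bar A\psi_{\ell,k},
\]
because $\E[U^{-1/\lambda}]<\infty$ and $\psi_{\ell,k-1}\le4\psi_{\ell,k}$. The same bound covers $k=0$, as $\psi_{\ell,0}\ge1$. Computing $X_k$ costs at most $C\hat n_k$, and summing over $k$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:mse}]
We keep the notation of the previous proof. By \eqref{eq:ranks}, each power of two occurs at most $22a$ times among the $r_k$. Hence
\begin{equation}\label{eq:rho}
\sum_kr_k^{-1}\le C,\qquad\sum_k\E[\rho_k]\le CA,\qquad\E[\bar A]\le CA.
\end{equation}
By Lemma~\ref{lem:level} and \eqref{eq:Fhat},
\[
\Var(\hat F_L(\xi)|\cG)\le C\bar A\sum_\ell\frac{\delta_\ell}{N_\ell}\le C\bar A\,4^{-L}.
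\]
Since $r_L=1$, the conditional mean $\E[\hat F_L(\xi)|\cG]=\P(\MC_{4^L}(Y)\le\xi)$ is deterministic. For $t\ge\delta_L$, Lemmas~\ref{lem:median} and~\ref{lem:local} bound its distance to $F(\xi)$ by
\[
\P(|X_L-X^0|\ge D)\le2\bar ft+C\delta_L^2\,\E[\sigma(Y)^2(t+D)^{-2}]\le C(t+A\delta_L^2/t).
\]
With $t=\sqrt A\,\delta_L$, the squared bias is at most $CA4^{-L}$. Adding the expected conditional variance gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
Let $\kappa:=\underline f/\bar f$, $u_n:=\|\xi_n-\xi_\star\|_{L^2}$ and $\epsilon_n:=2^{-\lfloor n/M\rfloor}$. By Assumption~\ref{asp}(i), $F(\xi_\star)=\alpha$ and
\[
|\xi-\bar f^{-1}(F(\xi)-\alpha)-\xi_\star|\le(1-\kappa)|\xi-\xi_\star|,\qquad\xi\in I.
\]
The projection does not increase the distance to $\xi_\star$. Proposition~\ref{prp:mse}, applied given $\xi_n$, and Young's inequality yield
\[
u_{n+1}\le(1-\kappa)u_n+C(\epsilon_n^2+\epsilon_nu_n)^{\frac12}\le(1-\kappa/2)u_n+C\epsilon_n.
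\]
Since $(1-\kappa/2)^M\le\mathrm e^{-3/2}\le\frac14$, we get $u_{M(j+1)}\le\frac14u_{Mj}+C2^{-j}$. Thus $2^ju_{Mj}\le C$ for all $j$. The one-step bound extends this to $u_n\le C\epsilon_n$ for all $n$.
\end{proof}

\section{Proofs of the Complexity Results}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prp:cost}]
Let $A$ and $\bar A$ be as in Lemma~\ref{lem:level}. By Lemma~\ref{lem:learn}(iii) and \eqref{eq:ranks}, the expected cost of learning is at most $CA\sum_{\ell\le L}2^{L-\ell}4^\ell\le CA4^L$.

The argument of the ceiling in \eqref{eq:Fhat} is at least $4^L\delta_\ell\ge1$, so rounding at most doubles it. By Lemma~\ref{lem:level}, the expected remaining cost given $\cG$ is at most
\[
C\bar A\sum_\ell N_\ell c_\ell\le C\bar A\,4^L\Sigma^2.
\]
Now $\delta_\ell c_\ell=\sum_{k\le\ell}2^{-(\ell-k)(1-\vartheta)}\delta_k^2\hat n_k$, with $\vartheta<1$. Therefore $\Sigma\le CT$, where $T:=\sum_k\delta_k\sqrt{\hat n_k}$. By Minkowski's inequality and Lemma~\ref{lem:learn}(ii),
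\[
\|T\|_{L^2}\le C\sqrt A\sum_{k=0}^L(\tau_{r_k}+r_k^{-1})\le C\sqrt A\Big(1+\sum_{j=0}^L\tau_{2^j}\Big)\le C\sqrt A\,\Theta(2^{-L}),
\]
where we used $\tau_{2^j}\le2\sum_{2^{j-1}<r\le2^j}\tau_r/r$. The $k$th term of $T$ is at most $1$, and the other terms are independent of $\rho_k$. Hence $\E[\rho_kT^2]\le\E[\rho_k]\,\E[(1+T)^2]$. With \eqref{eq:rho}, this gives $\E[\bar AT^2]\le CA^2\Theta(2^{-L})^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The error bound is Theorem~\ref{thm:cv}, which also gives $\E[(1+2^{\lfloor n/M\rfloor}|\xi_n-\xi_\star|)^2]\le C$. The scheme calls $\hat F_L$ exactly $M$ times for each $L$ with $2^L<1/\eps$. By Proposition~\ref{prp:cost}, applied given the current iterate,
\[
\Cost(\hat\xi_\eps)\le CM\sum_{L:\,2^L<1/\eps}4^L\Theta(2^{-L})^2\le C\eps^{-2}\Theta(\eps)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\tau_0<\infty$, then $\Theta(\eps)=\OO(|\ln\eps|)$. If also $\tau_r\to0$, then $\Theta(\eps)=\oo(|\ln\eps|)$. If $\sum_r\tau_r/r<\infty$, then $\Theta$ is bounded. Under (F1) with $p\le p_\star$, Jensen's inequality gives $\sigma(Y)\in L^p(\P)$. It remains to combine Theorem~\ref{thm:cost} with Proposition~\ref{prp:widths}(i)--(ii).
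\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants depend only on $\alpha$ and $p$, and $\eps$ is small in terms of them. Suppose that an algorithm has error at most $\eps$ on $\mathcal C(\mathbf t)$ and uses at most $N<\infty$ evaluations on average there. Set $T:=\lfloor25N\rfloor+1$. We build two random cash flows that the algorithm distinguishes within $T$ evaluations, and then bound the information that $T$ evaluations can carry.

\step{Step 1. Two loss densities.}
Let $L$ be the largest integer with $4^L\le1/\eps$. Set $\delta_\ell=2^{-\ell}$, $b_0:=1$, $b_\ell:=t_{4^\ell}$ for $1\le\ell\le L$, and $b:=\sum_{\ell=0}^Lb_\ell$. Grouping the terms with $4^\ell\le r<4^{\ell+1}$ shows that
\begin{equation}\label{eq:b}
1+\sum_{1\le r\le1/\eps}t_r/r\le4b.
\end{equation}
Let $\phi_v$ be the centered Gaussian density of variance $v$, and set
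\[
\tilde h:=-\sum_{\ell=0}^Lb_\ell\delta_\ell\,\phi_{\delta_\ell^2}',\qquad h:=\tilde h-\int\tilde hf_0.
\]
Then $\|h\|_\infty\le2^{L+1}\le2\eps^{-1/2}$. Since $\tilde h(x)$ has the sign of $x$ and $\int_0^1\tilde h\ge(\phi_1(0)-\phi_1(1))\,b$,
\[
\int_0^\infty hf_0=\alpha\int_0^\infty\tilde hf_0-(1-\alpha)\int_{-\infty}^0\tilde hf_0\ge cb.
\]
Define $\theta:=8\eps/\int_0^\infty hf_0\le C\eps/b$. For small $\eps$, we have $|\theta h|\le\frac12$. Thus $f_1:=(1+\theta h)f_0$ is a density, with $\frac12f_0\le f_1\le0.6$ and $\int_{-\infty}^0f_1=\alpha-8\eps$.

\step{Step 2. Two random cash flows.}
Choose $j_\star$ with $2^{j_\star}\ge2T$. Let the $W_{j,k}$ be independent standard Gaussians, and let $c_p:=(4\E[|W_{1,0}|^p])^{-1/p}\le1$. Define $s_1,\dots,s_{j_\star}\ge0$ by $\sum_{i=j}^{j_\star}s_i^2=c_p^2t_{2^j}^2$ for $1\le j\le j_\star$. The random function
\begin{equation}\label{eq:noise}
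u(z):=\sum_{j=1}^{j_\star}s_j\Big(W_{j,\lfloor2^jz\rfloor}-2^{-j}\sum_{k=0}^{2^j-1}W_{j,k}\Big),\qquad z\in[0,1),
\end{equation}
has integral zero. Under $\P_\iota$, $\iota\in\{0,1\}$, let $x_1,\dots,x_K$ have density $f_\iota$ and let $u_1,\dots,u_K$ be copies of $u$, all independent. Set
\[
\varphi(y,z):=x_i+\eps\big(2(Ky-\lfloor Ky\rfloor)-1\big)+u_i(z)\qquad\text{for $y$ in the cell }\Big[\frac{i-1}K,\frac iK\Big).
\]
We claim that, with probability tending to one as $K\to\infty$,
\begin{equation}\label{eq:good}
\varphi\in\mathcal C(\mathbf t),\qquad\xi_\star\in[-2\eps,2\eps]\ \text{ under }\P_0,\qquad\xi_\star\in[12\eps,1]\ \text{ under }\P_1.
\end{equation}

Given $\varphi$, the loss $X^0$ has density $\frac1{2\eps K}\sum_i\1\{|x-x_i|\le\eps\}$. By the Glivenko--Cantelli theorem, this density and its cdf converge uniformly to those of the convolution of $f_\iota$ with the uniform law on $[-\eps,\eps]$. The limit density is at most $0.6$ everywhere and at least $2\underline f_\alpha$ on $[-1,1]$. For small $\eps$, the limit cdfs $\tilde F_\iota$ satisfy
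\[
\tilde F_0(-2\eps)<\alpha<\tilde F_0(2\eps),\qquad\tilde F_1(12\eps)\le\alpha-8\eps+0.6\times13\eps<\alpha<\tilde F_1(1).
\]
This gives the location of $\xi_\star$ and Assumption~\ref{asp}(i).

For the widths, let $2^j\le r<2^{j+1}$, or $j=r=0$. Let $E_j$ consist of the centered functions that are constant on dyadic intervals of length $2^{-j}$, so that $\dim E_j\le r$. On the $i$th cell, $\sigma_{E_j}\le\|u_i^{>j}\|_{L^2}$, where $u^{>j}$ keeps the terms of \eqref{eq:noise} with index above $j$. This vanishes if $j\ge j_\star$ or $t_{2^{j+1}}=0$. Otherwise, $u^{>j}(z)$ is centered Gaussian with variance at most $c_p^2t_{2^{j+1}}^2$, and Jensen's inequality gives $\E[\|u^{>j}\|_{L^2}^p]\le t_{2^{j+1}}^p/4$. The measure $\E[\sigma_{E_j}(Y)^p;X^0\in\mathrm dx]$ has a density bounded by
\[
\frac1{2\eps K}\sum_i\|u_i^{>j}\|_{L^2}^p\,\1\{|x-x_i|\le\eps\}.
\]
By the Glivenko--Cantelli theorem with integrable weights, this converges uniformly to a limit that is at most $t_{2^{j+1}}^p/4$. With probability tending to one, it is at most $t_{2^{j+1}}^p/2$ for each of the finitely many $j<j_\star$. Then $\tau_r\le t_{2^{j+1}}\le t_r$ for all $r$, which proves \eqref{eq:good}.

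\step{Step 3. Reduction to a test.}
Run the algorithm for exactly $T$ evaluations, interrupting it or adding dummy ones as needed. Decide $\iota=1$ if it has stopped with an output above $7\eps$, and $\iota=0$ otherwise. For each $\varphi$ satisfying \eqref{eq:good}, the Markov and Chebyshev inequalities bound the probability of error by $\frac2{25}$. Fix $K$ so large that both overall error probabilities are at most $\frac1{10}$.

Let $\mathcal F_k$ be generated by the internal randomness of the algorithm and the first $k$ evaluations. Let $\mathcal L_k$ be the density of $\P_1$ with respect to $\P_0$ on $\mathcal F_k$. The total variation distance on $\mathcal F_T$ is at least $\frac45$, so that
\begin{equation}\label{eq:chi}
\E_0[\mathcal L_T^2]\ge1+\big(\E_0|\mathcal L_T-1|\big)^2\ge2.
\end{equation}

\step{Step 4. Conditional variances.}
Under $\P_0$, the cells carry independent Gaussian vectors. Each evaluation reveals a linear form of one of them, chosen as a function of the past. By induction on $k$, the $x_i$ are independent Gaussians given $\mathcal F_k$, say with means $\bar x_{i,k}$ and variances $v_{i,k}$. The variances are the same as if the evaluation points had been prescribed. In particular, $v_{i,k}$ is $\mathcal F_{k-1}$-measurable.

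If a cell has been evaluated at $z_1,\dots,z_n$, with $1\le n\le T$, its conditional variance is
\[
v=\min_{w\in\R^n}\Big\{(1-\bar w)^2+\Var\Big(\sum_{t=1}^nw_tu(z_t)\Big)\Big\},\qquad\bar w:=\sum_{t=1}^nw_t.
\]
Let $w_{j,k}$ be the total weight of the points with $\lfloor2^jz_t\rfloor=k$. For each $j$, at most $n$ of these totals are nonzero. The $j$th term of \eqref{eq:noise} therefore contributes a variance
\[
s_j^2\Big(\sum_kw_{j,k}^2-2^{-j}\bar w^2\Big)\ge s_j^2\bar w^2\Big(\frac1n-2^{-j}\Big).
\]
Sum over the indices $j\le j_\star$ with $2^j\ge2n$, the first of which satisfies $2^j<4n$. The total is at least $\bar w^2c_p^2t_{4n}^2/(2n)$. Minimizing over $\bar w$ yields
\begin{equation}\label{eq:v}
v\ge c_p^2t_{4n}^2/(4n).
\end{equation}

\step{Step 5. Information in one cell.}
Let $h_v:=h*\phi_v$, with $h_0:=h$, and $\Psi(v):=\int_v^1\|h_s'\|_\infty^2\,\mathrm ds$. We have $\|h_s'\|_\infty\le\sum_\ell b_\ell\delta_\ell(\delta_\ell^2+s)^{-3/2}$, so that, by Minkowski's inequality,
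\[
\Psi(v)^{\frac12}\le\sum_{\ell=0}^L\frac{b_\ell\delta_\ell}{\delta_\ell^2+v}.
\]
Consider a cell that has been evaluated $n\ge1$ times. The terms with $4^\ell\le4n$ sum to at most $4\sqrt n$. The others have $b_\ell\le t_{4n}$, so they vanish if $t_{4n}=0$. If $t_{4n}>0$, we use $\sum_\ell\delta_\ell/(\delta_\ell^2+v)\le4/\sqrt v$ and \eqref{eq:v} to bound their sum by $8\sqrt n/c_p$. Hence $\Psi(v)\le Cn$. An unvisited cell has $\Psi(1)=0$. Summing over the cells, we obtain the almost sure bound
\begin{equation}\label{eq:Psi}
\sum_i\Psi(v_{i,T})\le CT.
\end{equation}

\step{Step 6. Conclusion.}
By conditional independence,
\[
\mathcal L_k=\E_0\Big[\prod_i(1+\theta h(x_i))\Big|\mathcal F_k\Big]=\prod_i\big(1+\theta h_{v_{i,k}}(\bar x_{i,k})\big),
\]
and every factor is at least $\frac12$. The $k$th evaluation changes a single factor, moving its parameters from $(\bar x,v)$ to $(\bar x',v')$. Given $\mathcal F_{k-1}$, the variable $\bar x'$ is Gaussian with mean $\bar x$ and variance $v-v'$. Apply It\^o's formula to $s\mapsto h_{v-s}(\bar x+\beta_s)$, where $\beta$ is a Brownian motion. It shows that $h_{v'}(\bar x')$ has conditional mean $h_v(\bar x)$ and conditional variance at most $\Psi(v')-\Psi(v)$. Therefore
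\[
\E_0[\mathcal L_k^2|\mathcal F_{k-1}]\le\mathcal L_{k-1}^2\exp\big(4\theta^2(\Psi(v')-\Psi(v))\big).
\]
Thus $\mathcal L_k^2\exp(-4\theta^2\sum_i\Psi(v_{i,k}))$ is a $\P_0$-supermartingale starting from $1$. By \eqref{eq:chi} and \eqref{eq:Psi}, $2\le\exp(C\theta^2T)$, so that $T\ge c\,b^2\eps^{-2}$. Since $N\ge(T-1)/25$ and $b\ge1$, the theorem follows from \eqref{eq:b} for small $\eps$.\qed

\end{document}
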